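# Worst-case length of the affine scaling continuous trajectories in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear programming problems in standard form with $n$ variables whose feasible set is bounded, has fixed dimension $d\ge2$, and contains a positive point. We ask how long a continuous trajectory of the primal affine scaling algorithm can be, relative to the diameter of the feasible set. We show that the worst case, over all real data and all interior starting points, is $n^{(d-1)/2+o(1)}$. For even $d$ the lower and upper bounds differ by a power of $\ln n$. For the weighted trajectories of Adler and Monteiro, with arbitrary positive weights, the exponent doubles: the worst case has order $n^{d-1}$. Degenerate problems and redundant constraints are allowed throughout.

*Key words:* Linear programming, affine scaling, continuous trajectories, weighted barrier functions, arc length, upper bound theorem.

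## 1. Introduction

The primal affine scaling (PAS) algorithm goes back to Dikin [12], and its continuous trajectories were studied by Bayer and Lagarias [5] and Megiddo and Shub [17]. Adler and Monteiro [1] attached a positive weight to each variable. They proved, with no non-degeneracy assumption, that every weighted trajectory converges and that its derivative with respect to the barrier parameter has a finite limit. Every trajectory therefore has finite length. Their theorems take the same form for all weights. We determine how far this finiteness can be made quantitative in terms of the number $n$ of variables and the dimension $d$ of the feasible set, and we find that the weights then matter.

Earlier work suggests two estimates for the ratio of length to diameter. The trajectories are algebraic curves, and degree arguments like those of Dedieu, Malajovich and Shub [8] and De Loera, Sturmfels and Vinzant [9] give the upper bound $O(n^{d-1})$. In the other direction, trajectories can follow long edge paths [17], as can central paths when redundant constraints are added [10]. Following edges cannot give more than order $n^{\lfloor (d-1)/2\rfloor}$, since this bounds the number of edges met by a generic hyperplane. The constructions in [2] and [11] concern curvature, and their turns occur at rapidly shrinking scales. We know of no earlier result that closes the gap.

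We show that, for fixed $d$, the exponent is $d-1$ with arbitrary weights and $(d-1)/2$ with equal weights. Thus in even dimension the worst PAS trajectories are longer, by a factor of order at least $\sqrt n$, than the worst simple edge paths. Most of the work goes into proving that the equal-weight examples have the best possible exponent.

Section 2 fixes the notation and states the results. Sections 3 and 4 construct the weighted and unweighted examples. Section 5 bounds the variation of a PAS trajectory near a line segment, and Section 6 proves two covering results for polytopes. These are combined in Section 7. Section 8 contains some remarks.

## 2. The weighted PAS trajectories and their length

In this section we describe the trajectories in convenient coordinates and state the two theorems. Consider the problem

$$\text{(P)}\qquad \min\{c^Tx;\ Ax=b,\ x\ge0\},\qquad x\in\mathbb R^n.$$

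**Assumption 2.1.** (a) Some feasible point is strictly positive. (b) The feasible set is bounded. (c) Its dimension $d=n-\operatorname{rank}A$ is at least 2.

Parametrize the solutions of $Ax=b$ affinely as $x=s(u)$, $u\in\mathbb R^d$. Let $a_j$ be the gradient of $s_j$ and $g$ that of $c^Ts(u)$. We assume $g\neq0$, since otherwise the trajectories are points. For weights $w>0$ put

$$P=\{u;\ s(u)\ge0\},\qquad F(u)=-\sum_{j=1}^n w_j\ln s_j(u).$$

The $w$-PAS trajectories solve $\dot u=-\nabla^2F(u)^{-1}g$. Equivalently (see [5] and [1, Section 2]),

$$\nabla F(u(t))=p-tg\tag{2.1}$$

for a constant vector $p$. Since $\nabla F$ is an analytic diffeomorphism from the interior of $P$ onto $\mathbb R^d$, every $p$ occurs, and $u(t)$ is analytic on $\mathbb R$. The case $p=0$, $t>0$ is the $w$-central path. When all $w_j=1$ we speak of PAS trajectories.

Let $L(n,d)$ be the supremum of the Euclidean length of a PAS trajectory divided by the diameter of the feasible set. The supremum is over all problems satisfying Assumption 2.1 and all interior starting points. Define $L^*(n,d)$ in the same way, with all weights allowed.

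**Theorem 2.1.** *For every $d\ge2$ and $\eta>0$ there are positive constants such that, for all sufficiently large $n$,*

$$c_d\,n^{(d-1)/2}\le L(n,d)\le C_{d,\eta}\,n^{(d-1)/2+\eta}.$$

*If $d$ is even, then also $L(n,d)\le C_d\,n^{(d-1)/2}(\ln n)^{C_d}$.*

**Theorem 2.2.** *For every $d\ge2$ and all sufficiently large $n$,*

$$c_d\,n^{d-1}\le L^*(n,d)\le d\,n^{d-1}.$$

*The lower bound holds already for $w$-central paths.*

Both theorems reduce to statements about linear functions. Suppose that $\int|\ell^T\dot u|\,dt\le V$ whenever $\ell^Tu$ ranges over an interval of length at most 1 on $P$. Taking $s$ to be an isometry and summing over the coordinates of $u$ shows that the ratio of length to diameter is at most $dV$.

Conversely, every system of $n$ affine inequalities that has a strict solution and defines a polytope in $\mathbb R^d$ comes from a problem (P). Multiplying one $s_j$ by a large constant leaves (2.1) unchanged. Hence the variation of $s_j$, divided by the length of its range on $P$, is a lower bound for the supremum. We may increase $n$ by adding constant functions $s_j\equiv1$.

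For a finite set $T=\{t_1<\dots<t_K\}$ write

$$\operatorname{var}_T(\ell)=\sum_i|\ell^T(u(t_{i+1})-u(t_i))|,\qquad \operatorname{osc}_T(\ell)=\max_{i,i'}|\ell^T(u(t_i)-u(t_{i'}))|.$$

The next lemma is the usual degree argument (compare [8, 9]).

**Lemma 2.1.** *Let $f$ have positive definite Hessian on an open subset of $\mathbb R^k$. Suppose that $q$ is a polynomial without zeros there, and that $q$ and the entries of $q\nabla f$ are polynomials of degree at most $D$. Let $u(t)$, $t\in\mathbb R$, be a smooth curve with $\nabla f(u(t))=p-tg$, $g\ne0$. Then, for every $\ell$ and almost every $y$, the equation $\ell^Tu(t)=y$ has at most $D^{k-1}$ solutions. Consequently, for measurable $Y\subseteq\mathbb R$ and finite $T$,*

$$\int_{\ell^Tu(t)\in Y}|\ell^T\dot u|\,dt\le D^{k-1}|Y|,\qquad \operatorname{var}_T(\ell)\le D^{k-1}\operatorname{osc}_T(\ell).$$

**Proof.** Let $y$ be a regular value of $\ell^Tu(t)$, and let the columns of $E$ be a basis of $g^\perp$. Distinct solutions $t$ give distinct solutions of

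$$\ell^Tu=y,\qquad qE^T(\nabla f-p)=0.$$

These are nonsingular, because the kernel of $E^T\nabla^2f$ is spanned by $\dot u$ and $\ell^T\dot u\ne0$. Bézout's theorem bounds their number by $D^{k-1}$. Integration over $y$ gives the two inequalities. □

Taking $f=F$ and $q=\prod_js_j$ proves the upper bound in Theorem 2.2.

## 3. Long weighted trajectories

In this section we show that each additional dimension can multiply the number of oscillations of a $w$-central path by a factor of order $n$.

**Proposition 3.1.** *For all $k,N\ge1$, the cube $[-1,1]^k$ has a weighted description by at most $2+(k-1)(N+3)$ inequalities with the following property. On the $w$-central path for the objective $u_1$, the coordinate $u_k$ is alternately above $1/2$ and below $-1/2$, in either order, at $N^{k-1}+1$ successive positive times.*

**Proof.** For $k=1$, give $1+u_1\ge0$ weight 4 and $1-u_1\ge0$ weight 1. The path runs from $3/5$ to $-1$.

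Suppose the result holds for $k$. Choose $-1/2=h_0<\dots<h_N=1/2$. Cauchy matrices are nonsingular, so there are $\alpha_0,\dots,\alpha_N$ with

$$\sum_{i=0}^N\frac{\alpha_i}{h_l+2+i}=2(-1)^l,\qquad l=0,\dots,N.$$

Introduce a variable $z$ and the inequalities $1\pm z\ge0$, each with weight $\varepsilon$. For every $\alpha_i\ne0$ add the inequality

$$u_k+2+i+\delta\operatorname{sgn}(\alpha_i)z\ge0$$

with weight $\varepsilon|\alpha_i|/\delta$, where $0<\delta<1$. These last inequalities are redundant. The $z$-component of (2.1) is

$$\frac{2z}{1-z^2}=\sum_i\frac{\alpha_i}{u_k+2+i+\delta\operatorname{sgn}(\alpha_i)z}.$$

Fix $\delta$ so small that, when $u_k=h_l$ and $|z|\le 1$, the right side is within $1/2$ of $2(-1)^l$. Then $u_k=h_l$ forces $(-1)^lz>1/2$.

The new terms change the other components of (2.1) by $O(\varepsilon)$, uniformly on the cube. For small $\varepsilon$, therefore, $u_k$ still alternates at the given times. Between any two consecutive ones it passes through all the $h_l$ in order, so $z$ alternates $N$ times. □

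For $k=d$ the slack $1+u_d$ has variation at least $N^{d-1}$ and a range of length 2. Taking $N=\lfloor(n-2)/(d-1)\rfloor-3$ completes the proof of Theorem 2.2.

## 4. Long PAS trajectories

From now on all weights equal 1. In this section we prove the lower bound in Theorem 2.1. For odd $d$ we combine two known ideas: trajectories that follow edges [17], and deformed products with long parametric simplex paths [4].

**Lemma 4.1.** *Let $q\ge0$, $N\ge1$ and $K=N^q$. There are a full-dimensional polytope in $\mathbb R^{2q+1}$, vectors $p,f$, and times $0=t_0<\dots<t_K=1$ such that:*

(a) *the polytope is given by $2+q(N+2)$ inequalities, including $0\le u_1\le1$;*

(b) *every maximizer of $(p+t_if)^Tu$ has $u_1=0$ for even $i$ and $u_1=1$ for odd $i$.*

**Proof.** For $q=0$ use $[0,1]$ and the objective $(t-1/2)u_1$.

For the inductive step, let $b(t)$ be the piecewise linear function with $b(i/N)=0$ for even $i$ and $b(i/N)=1$ for odd $i$. Add variables $y_1,y_2$ and the inequalities

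$$y_2+\tfrac iNy_1\le\left(\tfrac iN\right)^2+\varepsilon\,b\!\left(\tfrac iN\right)f^Tu\quad(0\le i\le N),\qquad y_2+\tfrac12y_1\ge-1.$$

They bound $y$. Use the objective $\varepsilon p^Tu+y_2+ty_1$.

When $\varepsilon=0$, the intersection of the lines with indices $i$ and $i+1$ satisfies the other new inequalities strictly. The same holds for small $\varepsilon>0$ and every feasible $u$. For fixed $u$ and $i/N\le t\le(i+1)/N$, this intersection maximizes the objective. The maximum equals a function of $t$ plus $\varepsilon(p+b(t)f)^Tu$. Since $b(t)$ traverses $[0,1]$ exactly $N$ times, the number of alternations is multiplied by $N$. □

For any description of this polytope, consider the trajectory $\nabla F(u(t))=\Lambda(p+tf)$. For every feasible $v$ we have

$$\nabla F(u)^T(v-u)=n-\sum_j\frac{s_j(v)}{s_j(u)}\le n.\tag{4.1}$$

Thus $u(t_i)$ is within $n/\Lambda$ of optimality for $p+t_if$. For large $\Lambda$ the values $u_1(t_i)$ are therefore alternately as close to 0 and to 1 as we wish. If $d=2q+1$, taking $N$ of order $n$ gives $L(n,d)\ge c_dn^{(d-1)/2}$.

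Now let $d=2q+2$. We gain a further factor $\sqrt n$ by using repeated constraints, as in [10], which act on alternate sides at separated scales, as in [11]. Each is tilted only slightly, and this keeps the oscillations from dying out.

Add a variable $z$, the inequalities $1\pm z\ge0$, and $M$ copies of each of

$$u_1+\rho^{2i}\left(1+(-1)^{i+1}z/M\right)\ge0,\qquad i=1,\dots,M.$$

The feasible set is the previous polytope times $[-1,1]$. Give $p$ and $f$ zero $z$-components. The $z$-component of (2.1) becomes

$$\frac{2z}{1-z^2}-\sum_{i=1}^M\frac{(-1)^{i+1}\rho^{2i}}{u_1+\rho^{2i}(1+(-1)^{i+1}z/M)}=0.\tag{4.2}$$

The left side increases with $z$. Put $u_1=\rho^{2l+1}$, where $0\le l\le M$, and let $\rho\to0$. The left side tends to

$$\frac{2z}{1-z^2}+\frac{2\lfloor l/2\rfloor}{M}\,\frac{z}{1-z^2/M^2}-\frac{l-2\lfloor l/2\rfloor}{1+z/M}.$$

For even $l$ this is positive at $z=1/10$. For odd $l$ its value at $z=1/5$ is at most $5/8-5/6<0$. We may therefore fix a small $\rho$ such that, at $u_1=\rho^{2l+1}$, equation (4.2) forces $z<1/10$ for even $l$ and $z>1/5$ for odd $l$.

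By (4.1), for large $\Lambda$ the coordinate $u_1$ traverses $[\rho^{2M+1},\rho]$ at least $N^q$ times. Hence $z$ has variation at least $N^qM/10$. There are $4+q(N+2)+M^2$ inequalities. Taking $N$ of order $n$ and $M$ of order $\sqrt n$ proves the lower bound for even $d$.

## 5. Variation of the PAS trajectories near a segment

In this section we show that the factor $\sqrt n$ just obtained is essentially all that can be gained near one line segment. The geometry is related to the nearly straight pieces of central paths studied in [18] and [3]. Here we must control small oscillations, and the trajectory may leave the segment and return.

We write $X\lesssim Y$ if $X\le CY$, and $X\lessapprox Y$ if $X\le C(\ln n)^CY$, where $C$ depends only on $d$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

Call a set of times *straight* if it lies strictly on one side of some $t_0$ and there are vectors $\alpha,\beta\ge0$ such that, on this set,

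$$s_j(u(t))\asymp\hat s_j(\mu):=\alpha_j+\beta_j\mu\quad\text{for all }j,\qquad \mu=1/|t-t_0|.\tag{5.1}$$

Fix a finite straight set. We label its points by $\mu$, write $u(\mu)$ for them, and denote the set of labels by $T$. The *breakpoint* of $j$ is $\theta_j=\alpha_j/\beta_j\in[0,\infty]$. For an interval $I=[\mu_-,\mu_+]\subset(0,\infty)$, let $m(I)$ count the indices $j$ with $\theta_j\in I$. The symbols $\operatorname{var}_I$ and $\operatorname{osc}_I$ refer to $T\cap I$. Each time we cut $I$ in two, we lose at most $\operatorname{osc}_I$ from the variation.

Put

$$H(\mu)=\sum_j\frac{a_ja_j^T}{\hat s_j(\mu)^2},\qquad \|\xi\|_\mu=(\xi^TH(\mu)\xi)^{1/2},\qquad \sigma_j(\mu)=\frac{\|a_j\|^*_\mu}{\hat s_j(\mu)},$$

where the star denotes the dual norm. The norm $\|\cdot\|_\mu$ grows as $\mu$ decreases. Also $\sigma_j\le1$ and $\sum_j\sigma_j^2=d$.

If $\delta$ is the difference of two points with labels at most $\nu$, then (5.1) gives

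$$|a_j^T\delta|\lesssim\hat s_j(\nu),\qquad\|\delta\|_\nu\lesssim\sqrt n.\tag{5.2}$$

Together with Lemma 2.1 this yields a crude bound, which we use for error terms:

$$\operatorname{var}_I(\ell)\lesssim n^d\|\ell\|^*_{\mu_+}.\tag{5.3}$$

**Lemma 5.1.** *If $\ln(\mu_+/\mu_-)\lesssim\ln n$, then $\operatorname{var}_I(\ell)\lessapprox\operatorname{osc}_I(\ell)+\|\ell\|^*_{\mu_+}$.*

**Proof.** After $O(\ln n)$ cuts we may assume $\mu_+\le2\mu_-$. There are constants $C$ and $\kappa<1$ such that

$$y_j(u):=1-\frac{s_j(u)}{C\hat s_j(\mu_+)}\in[0,\kappa]$$

at all points of $T\cap I$.

For even $D\ge2$ let $\psi(y)=\sum_{i=1}^Dy^i/i$. We have $\psi''\ge1$ for $y\ge0$, while for $y<0$

$$\psi''(y)=\frac{1-Dy^{D-1}+(D-1)y^D}{(1-y)^2}\ge\frac14.$$

Thus the polynomial $\tilde F(u)=\sum_j\psi(y_j(u))$ satisfies $\nabla^2\tilde F\succeq H(\mu_+)/(4C^2)$ everywhere. Define $\tilde u(t)$ by $\nabla\tilde F(\tilde u(t))=p-tg$.

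At the points of $T\cap I$ we have $\|\nabla\tilde F-\nabla F\|^*_{\mu_+}\lesssim\sqrt n\,\kappa^D$. By strong convexity we can choose $D\lesssim\ln n$ so that $\|u-\tilde u\|_{\mu_+}\le(n+D)^{-2d}$ at the corresponding times.

Lemma 2.1 for $\tilde F$ bounds the variation of $\ell^T\tilde u$ over these times by $D^{d-1}(\operatorname{osc}_I(\ell)+2\|\ell\|^*_{\mu_+})$. Lemma 2.1 for $F(u)+\tilde F(\tilde u)$, in dimension $2d$, bounds the variation of $\ell^T(u-\tilde u)$ by $2\|\ell\|^*_{\mu_+}$. □

The next result has no restriction on the length of $I$.

**Proposition 5.1.** *For every $I$ and $\ell$,*

$$\operatorname{var}_I(\ell)\lessapprox\operatorname{osc}_I(\ell)+\|\ell\|^*_{\mu_+}\sqrt{m(I)+1}.$$

**Proof.** Call a subspace $W$ *steady* on $I$ if $\|\xi\|_{\mu_-}\le2\|\xi\|_{\mu_+}$ for all $\xi\in W$. It is then steady on every subinterval. We prove the estimate, by downward induction on $r$, for all $I$ and $\ell$ such that $\ell$ vanishes on an $r$-dimensional subspace $W$ steady on $I$. For $r=d$ we have $\ell=0$. The case $r=0$ is the proposition.

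Let $r<d$. Put $\varepsilon=n^{-d-1}$, $\mu_0=\mu_+$ and $m=m(I)$, and abbreviate $\|\cdot\|_{\mu_i}$ to $\|\cdot\|_{(i)}$.

*Step 1: a splitting of the space.* The matrix $G(\mu)=H(\mu)^{-1}+\varepsilon^2H(\mu_0)^{-1}$ is continuous and nondecreasing in $\mu$. Its determinant varies on $I$ by a factor at most $(2/\varepsilon^2)^d$. Cut $I$ into $O(\ln n)$ intervals on which the determinant varies by a factor at most 2. It suffices to treat one of them, $J=[\mu_2,\mu_1]$, and we may assume that it meets $T$. We have $G(\mu_1)\preceq2G(\mu_2)$.

Choose coordinates in which $H(\mu_0)$ is the identity and $H(\mu_2)=\operatorname{diag}(\lambda_i)$. Then

$$4H(\mu_1)\succeq\operatorname{diag}(\min\{\lambda_i,\varepsilon^{-2}\}).$$

Let $R$ project onto the coordinates with $\lambda_i\le\varepsilon^{-2}$, and let $S$ project onto the others. For all $\xi$,

$$\|R\xi\|_{(2)}\le2\|\xi\|_{(1)},\qquad\|S\xi\|_{(0)}\le2\varepsilon\|\xi\|_{(1)}.\tag{5.4}$$

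In particular the range of $R$ is steady on $J$, and $\|S\xi\|_\mu\le3\|\xi\|_\mu$ for $\mu\in J$.

*Step 2: the case $\operatorname{rank}R\le r$.* For $\omega\in W$, (5.4) gives $\|S\omega\|_{(0)}\le4\varepsilon\|\omega\|_{(0)}$, and hence $\|\omega\|_{(0)}\le2\|R\omega\|_{(0)}$. Thus $R$ is injective on $W$ and maps $W$ onto the range of $R$.

Given $\xi$, choose $\omega\in W$ with $R\omega=R\xi$. Then $\|\omega\|_{(0)}\le4\|\xi\|_{(1)}$, so

$$\|\xi-\omega\|_{(0)}=\|S\xi-S\omega\|_{(0)}\le18\varepsilon\|\xi\|_{(1)}.$$

Since $\ell^T\omega=0$, we get $\|\ell\|^*_{(1)}\le18\varepsilon\|\ell\|^*_{(0)}$, and (5.3) settles this case. From now on $\operatorname{rank}R>r$.

*Step 3: removing the ends.* Let $\mu_3=\min(T\cap J)$ and $J'=[\mu_3/\varepsilon,\varepsilon\mu_1]$. Lemma 5.1 handles the points of $T\cap J$ outside $J'$, so we may assume that $J'$ contains at least two points of $T$. By (5.3) and (5.4), $\operatorname{var}_J(S^T\ell)\lesssim\|\ell\|^*_{(0)}$. It is therefore enough to prove

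$$\sum\|R\delta\|_{(2)}\lessapprox\sqrt{m+1},\tag{5.5}$$

where $\delta$ runs over the differences of consecutive points with labels in $J'$.

For labels $\mu>\mu'$, let $s_j,s_j'$ be the slacks at the two points and let $\delta=u(\mu')-u(\mu)$. Equation (2.1) gives, for all $\xi$,

$$\sum_j\frac{(a_j^T\xi)(a_j^T\delta)}{s_js_j'}=\sum_ja_j^T\xi\left(\frac1{s_j}-\frac1{s_j'}\right)=\pm\left(\frac1{\mu'}-\frac1\mu\right)g^T\xi.\tag{5.6}$$

Taking $\mu'=\mu_3$ and $\mu\in J'$ shows that $|g^T\xi|\lesssim\sqrt n\,\mu_3\|\xi\|_{(2)}$. Hence, for labels in $J'$, the right side of (5.6) has absolute value $\lesssim e\|\xi\|_{(2)}$, where $e=\sqrt n\,\mu_3(1/\mu'-1/\mu)$. The numbers $e$ for consecutive pairs add up to at most $\varepsilon\sqrt n\le1$.

Partition the indices as

$$B=\{j;\ \theta_j>\mu_0\},\qquad N=\{j;\ \theta_j<\mu_2\},\qquad M=\{j;\ \mu_2\le\theta_j\le\mu_0\}.$$

Then $|M|\le m$. For $j\in B$, the function $\hat s_j$ is constant on $I$ up to a factor 2. For $j\in N$ and $\mu\in J'$,

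$$\hat s_j(\mu_2)/(2\varepsilon)\le\hat s_j(\mu)\le2\varepsilon\hat s_j(\mu_1).\tag{5.7}$$

*Step 4: a single displacement.* We claim that the difference $\delta$ of any two points with labels in $J'$ satisfies

$$\|R\delta\|_{(2)}\lesssim\sqrt{m+1}.\tag{5.8}$$

Put $\xi=R\delta$ and $X^2=\sum_{j\in B}(a_j^T\delta)^2/\hat s_j(\mu_0)^2$. By (5.2), (5.4) and (5.7),

$$\|\xi\|_{(2)}\le2\|\delta\|_{(1)}\lesssim X+\sqrt{m+1},\qquad\|S\delta\|_{(0)}\lesssim1.$$

Since $\xi=\delta-S\delta$, the terms of (5.6) with $j\in B$ add up to at least $C^{-1}X^2-CX$. In absolute value, the terms with $j\in M$ add up to $\lesssim\sqrt m\,\|\xi\|_{(2)}$. Those with $j\in N$ add up to $\lesssim\varepsilon\sqrt n\,\|\xi\|_{(2)}$, by (5.7). Therefore

$$X^2\lesssim\sqrt{m+1}\,\bigl(X+\sqrt{m+1}\bigr),$$

which proves (5.8).

*Step 5: the sum of the displacements.* Apply (5.6) to consecutive points, with $\xi=R\delta$ and $\delta=\xi+S\delta$. We have

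$$\sum_j\frac{(a_j^T\xi)^2}{s_js_j'}\gtrsim\|\xi\|_{(1)}^2\ge\tfrac14\|\xi\|_{(2)}^2.$$

Put $\gamma_j=\sigma_j(\mu_2)$ and $\ell_j=S^Ta_j$, so that $|a_j^T\xi|\le\gamma_j\hat s_j(\mu_2)\|\xi\|_{(2)}$. Dividing by $\|\xi\|_{(2)}$ when it is nonzero, and summing over consecutive pairs, gives

$$\sum\|R\delta\|_{(2)}\lesssim1+\sum_j\gamma_jE_j,\qquad E_j=\sum\frac{\hat s_j(\mu_2)\,|\ell_j^T\delta|}{\hat s_j(\mu)\hat s_j(\mu')}.\tag{5.9}$$

For $j\in B$, (5.4) gives $\|\ell_j\|^*_{(1)}\le2\varepsilon\hat s_j(\mu_0)$. Hence $E_j\lesssim1/n$ by (5.3).

For the other indices we use two bounds:

$$\|\ell_j\|^*_\nu\le3\sigma_j(\nu)\hat s_j(\nu),\qquad|\ell_j^T\delta|\lesssim o_j\hat s_j(\nu),\quad o_j:=1+\gamma_j\sqrt{m+1}.\tag{5.10}$$

Here $\nu\in J'$, and $\delta$ is the difference of any two points with labels in $J'$ not exceeding $\nu$. The first bound comes from Step 1, and the second from (5.2) and (5.8).

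For $q\ge0$ put $h_q=2^q\hat s_j(\mu_2)$, and let $J_q$ be the part of $J'$ where $h_q\le\hat s_j<2h_q$. Among the consecutive pairs with $\mu'\in J_q$, at most one has $\mu\notin J_q$. These pairs therefore contribute

$$\lesssim2^{-q}\bigl(o_j+\operatorname{var}_{J_q}(\ell_j)/h_q\bigr)$$

to $E_j$. By (5.3) and (5.10) this is $\lesssim2^{-q}n^d$. So all $q$ with $2^q\ge1/(4\varepsilon)$ together contribute $\lesssim1/n$. For $j\in N$ no other $q$ occurs, by (5.7).

For $j\in M$ there remain $O(\ln n)$ values of $q$. Cut the closure of each such $J_q$ into a part where $\|\ell_j\|_\mu^*\le\varepsilon h_q$, to which (5.3) applies, and $O(\ln n)$ parts where $\|\ell_j\|_\mu^*$ varies by a factor at most 2. The vector $\ell_j$ vanishes on the range of $R$, which is steady and has dimension at least $r+1$. The induction hypothesis therefore applies on each of the latter parts. With (5.10) it gives

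$$E_j\lessapprox o_j+\Bigl(\sum_{i:\ \theta_i\in J'}\sigma_j(\theta_i)^2\Bigr)^{1/2}.$$

Finally, $\sum_j\gamma_j^2=d$, and $\sum_j\sigma_j(\theta_i)^2=d$ for each of the at most $m$ indices $i$. The Cauchy–Schwarz inequality yields

$$\sum_{j\in M}\gamma_jE_j\lessapprox\sqrt{dm}+d\sqrt{m+1}+d\sqrt m.$$

With (5.9) this proves (5.5). The induction has only $d$ levels, so all constants and exponents depend only on $d$. □

## 6. Covering a polytope by simplices

In this section we prove two geometric results that do not involve trajectories. Constants depend only on the dimension $k$ unless indicated otherwise. A hyperplane *crosses* a simplex if the simplex has points strictly on both sides of it. We use two standard theorems.

- *The upper bound theorem* [16]. A $k$-dimensional polytope with at most $r$ facets has $O(r^{\lfloor k/2\rfloor})$ faces.
- *The $\varepsilon$-net theorem* [14]. Given $\nu$ affine inequalities in $\mathbb R^k$ and $r\ge2$, one can select $O(r\ln r)$ of them so that every point satisfying the selected ones violates at most $\nu/r$ of the given ones.

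The first result is in the spirit of spanning trees with few crossings [6]. Its proof fills a cycle by coarsening it repeatedly, an idea familiar from the deformation technique of [13].

**Lemma 6.1.** *Let $Q\subset\mathbb R^k$, $k\ge1$, be a full-dimensional polytope with at most $r\ge3$ facets, and let $\mathcal H$ be a finite multiset of hyperplanes. Put $K=C(\ln r)^C$, with $C$ sufficiently large. Then $Q$ is a union of at most $Kr^{\lfloor k/2\rfloor}$ simplices such that the number of pairs (hyperplane of $\mathcal H$, simplex crossed by it) is at most $Kr^{\lfloor(k-1)/2\rfloor}|\mathcal H|$.*

**Proof.** We may assume that $\mathcal H$ is nonempty. We may also assume that $Q$ is simple: perturb its inequalities and pass to a convergent subsequence of covers. A hyperplane crossing a limit simplex crosses its close approximations. Degenerate simplices can be discarded at the end.

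Fix an open side of each hyperplane. Say that the hyperplane *splits* a set of vertices if some, but not all, lie on that side. Let $\rho(\sigma)$ be the probability that a uniformly random member of $\mathcal H$ splits $\sigma$. Applying the upper bound theorem to slightly shifted sections of $Q$ gives

$$\sum_{\text{edges }\sigma}\rho(\sigma)\lesssim r^{\lfloor(k-1)/2\rfloor}.$$

We work with chains modulo 2 of abstract simplices on the vertices of $Q$. A tuple with a repeated vertex is zero. For a chain $Z$, let $|Z|$ be its number of simplices and $\rho(Z)$ the sum of their values of $\rho$. For each $q$-dimensional face $G$ we construct a $q$-chain $[G]$ on the vertices of $G$ with

$$\partial[G]=Z:=\sum_{G'\text{ facet of }G}[G'].$$

Vertices and edges represent themselves. Such a chain covers $G$. Indeed, by induction a generic ray from a generic point of $G$ meets an odd number of simplices of $Z$, so the point lies in an odd number of simplices of $[G]$.

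Let $q\ge2$. The chain $Z$ is a cycle, since each $(q-2)$-face of $G$ lies in two facets of $G$. Order the vertices, put $L=\lceil k\log_2r\rceil$, and draw $H_1,H_2,\dots$ independently from $\mathcal H$. For $1\le i\le L$, let $\pi_iv$ be the first vertex of $G$ that is not split from $v$ by any of $H_1,\dots,H_{2^i}$. Let $\pi_0$ be constant, with value a vertex of $G$, and let $\pi_{L+1}$ be the identity. Define

$$[G]=\sum_{i=0}^L\ \sum_{\{v_1<\dots<v_q\}\in Z}\ \sum_{l=1}^q\{\pi_iv_1,\dots,\pi_iv_l,\pi_{i+1}v_l,\dots,\pi_{i+1}v_q\}.$$

The $i$th summand is the usual prism chain, with boundary $\pi_iZ+\pi_{i+1}Z$. Since $\pi_0Z=0$, we get $\partial[G]=Z$. Clearly $|[G]|\lesssim|Z|\ln r$.

A union bound over pairs of vertices and over $i$ shows that, with probability at least $2/3$,

$$\rho(\{v,\pi_iv\})\lesssim2^{-i}\ln r\quad\text{for all }v,i.$$

In that event, each term arising from $\sigma\in Z$ at level $i$ has $\rho$-value at most $\rho(\sigma)+O(2^{-i}\ln r)$.

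For $i<L$ these terms vanish unless one of $H_1,\dots,H_{2^{i+1}}$ splits $\sigma$, since otherwise they have at most two distinct vertices. Such a split has probability at most $2^{i+1}\rho(\sigma)$. By Markov's inequality, with probability at least $2/3$ the sum of $2^{-i}$ over the split pairs $(\sigma,i)$, $i<L$, is at most $6L\rho(Z)$. Some draw therefore gives

$$\rho([G])\lesssim(\ln r)^2\bigl(\rho(Z)+r^{-k}|Z|\bigr).$$

Each face of a simple polytope lies in at most $k$ faces of the next dimension. Summing our two estimates over the faces, one dimension at a time, gives the required bounds for $[Q]$. □

Let $s_1,\dots,s_n$ be nonzero affine functions that are nonnegative on a $k$-simplex $\Delta$. Their *number of types* $\tau(\Delta)$ is the least size of a family of affine functions with the following property: for each $j$ there are a member $f$ and a number $\lambda>0$ such that

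$$0\le\lambda f\le s_j\le(k+1)\lambda f\quad\text{on }\Delta.$$

The next proof uses a hierarchy of simplices of the kind found in Clarkson [7] and Matoušek [15].

**Proposition 6.1.** *Let $k\ge2$ be even and $\eta>0$. Every full-dimensional polytope $Q=\{s\ge0\}\subset\mathbb R^k$ given by $n$ nonzero affine functions is a union of simplices $\Delta$ with*

$$\sum_\Delta\tau(\Delta)\le C_{k,\eta}\,n^{k/2+\eta}.$$

**Proof.** Fix a large constant $r$. We build a tree of nested $k$-simplices whose root contains $Q$. An index $j$ is *active* at a node if $s_j$ takes a negative value there.

On each branch, consider the first node at which $j$ is not active. Write $s_j=\sum_{i=0}^k\lambda_if_i$, where the $f_i$ are the barycentric coordinates of that node and $\lambda_i\ge0$. At that node we *create* the hyperplanes $\lambda_if_i=\lambda_{i'}f_{i'}$, for all pairs of positive coefficients. There are at most $k^2$ of them. Let $\mathcal H(\Delta)$ be the multiset of hyperplanes that cross $\Delta$ and were created at $\Delta$ or at an ancestor.

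To subdivide $\Delta$, apply the $\varepsilon$-net theorem, with parameter $(k+1)r$, to its active inequalities. Intersect $\Delta$ with the selected halfspaces. If the intersection has no interior, $\Delta$ has no children. Otherwise its children are the simplices that Lemma 6.1 provides for this intersection and $\mathcal H(\Delta)$.

With $K=C(\ln r)^C$, there are at most $Kr^{k/2}$ children, and together they inherit at most $Kr^{k/2-1}|\mathcal H(\Delta)|$ hyperplanes. An index active at a child is violated at one of its $k+1$ vertices. Hence the number of active indices drops by a factor at least $r$ at each level.

Stop at depth $L=\lfloor\log_rn\rfloor+1$. No index is active there, so these simplices lie in $Q$. They cover $Q$ up to a null set and, being closed, cover all of it.

Depth $l$ has at most $K^lr^{lk/2}$ nodes. Let $h_l$ be the sum of $|\mathcal H(\Delta)|$ over them. Then $h_0\le k^2n$ and

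$$h_l\le Kr^{k/2-1}h_{l-1}+K^lr^{lk/2}\cdot k^2nr^{1-l}.$$

It follows that $h_l\le(l+1)k^2rn\,K^lr^{l(k/2-1)}$.

Let $\Delta$ have depth $L$. If none of the hyperplanes created for $j$ on its branch crosses $\Delta$, then one term $\lambda_if_i$ is largest throughout $\Delta$, and $\lambda_if_i\le s_j\le(k+1)\lambda_if_i$ there. Every other $s_j$ can serve as its own type. Thus

$$\tau(\Delta)\le(k+1)(L+1)+|\mathcal H(\Delta)|.$$

Since $r^L\le rn$, the sum of these numbers is at most $C_{k,r}(L+1)K^Ln^{k/2}$. Choosing $r$ so large that $K\le r^{\eta/2}$ finishes the proof. □

## 7. Upper bound for the length of the PAS trajectories

In this section we complete the proof of Theorem 2.1. Say that $u$ is *near* a simplex $\Delta\subseteq P$ if some $v\in\Delta$ satisfies $\frac12s(u)\le s(v)\le\frac32s(u)$. Equation (2.1) severely restricts how a trajectory can be near a given simplex.

**Lemma 7.1.** *Let $\Delta\subseteq P$ have vertices $v_1,\dots,v_d$. Apart from finitely many times, the times at which $u(t)$ is near $\Delta$ form a union of $O((\ln n)^d)$ straight sets. For each of them, $\alpha$ and $\beta$ are nonnegative combinations of the vectors $s(v_i)$.*

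**Proof.** Put

$$\varphi_i(t)=\sum_j\frac{s_j(v_i)}{s_j(u(t))},\qquad\Lambda_i=n+\varphi_i-\min_l\varphi_l.$$

By (2.1) and (4.1), $\varphi_i=n-(p-tg)^T(v_i-u(t))$. The differences $\varphi_i-\varphi_l$ are therefore affine in $t$. So the $\Lambda_i$ are at least $n$ and are piecewise affine, with at most $d$ common pieces.

Suppose that $u(t)$ is near $\Delta$, with $v=\sum_iy_iv_i$ as in the definition. Then $\sum_iy_i\varphi_i\le3n/2$. This gives $y_i\Lambda_i\le5n/2$ and $\varphi_i\le3\Lambda_i/2$. The latter implies $s_j(v_i)/\Lambda_i\le\frac32s_j(u(t))$. If $\kappa_i$ is the largest power of 2 not exceeding $\max\{1,y_i\Lambda_i\}$, we obtain

$$s_j(u(t))\asymp\sum_i\frac{\kappa_i\,s_j(v_i)}{\Lambda_i(t)}.\tag{7.1}$$

There are $O((\ln n)^d)$ possible vectors $\kappa$.

Cut the time axis at 0 and at the ends of the common pieces, and bisect each bounded interval so obtained. On each part let $t_0$ be the endpoint that was present before bisection. Since $\Lambda_i$ is positive and affine on the unbisected interval, on this part it is either constant up to a factor 2 or equal to $A_i+B_i|t-t_0|$ with $A_i,B_i>0$. Cut again where $|t-t_0|=A_i/B_i$.

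We now have $O(1)$ intervals. On each, every $\Lambda_i$ is within a factor 2 of a constant or of a multiple of $|t-t_0|$. For a fixed interval and a fixed $\kappa$, (7.1) takes the form (5.1). □

**Proof of the upper bounds in Theorem 2.1.** Let $\ell^Tu$ range over an interval of length 1 on $P$. We bound its variation on an arbitrary compact interval of times. Put

$$\omega(t)=\bigl(\ell^T\nabla^2F(u(t))^{-1}\ell\bigr)^{1/2}.$$

The unit ball of the Hessian norm, centered at $u(t)$, lies in $P$. Hence $\omega\le1/2$.

First suppose $\omega(t)<n^{-2d}$. By Carathéodory's theorem some vertex $v$ of $P$ satisfies $s(v)\le(d+1)s(u(t))$. Then $|\ell^T(u(t)-v)|\le d\sqrt n\,\omega(t)$. There are at most $n^d$ vertices, so at these times $\ell^Tu(t)$ lies in a set $Y$ of measure at most $2dn^{1/2-d}$. By Lemma 2.1 the variation accumulated in $Y$ is $O(1)$.

Divide the remaining times into $O(\ln n)$ classes $h\le\omega(t)<2h$, where $h$ is a power of 2. In such a class, a move along $\nabla^2F^{-1}\ell$ of Hessian norm at most $1/2$ takes $u(t)$ to the nearest section

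$$Q=P\cap\{\ell^Tu=ih\},\qquad i\in\mathbb Z.$$

It changes each slack by at most half its value. There are $O(1/h)$ such sections. Each meets the interior of $P$ and so has dimension $k=d-1$.

Cover each section by simplices and apply Lemma 7.1. The times of the class that are assigned to one simplex $\Delta$ then form $O((\ln n)^d)$ straight sets, apart from finitely many times. Let $T$ be a finite subset of one of them. We have $\operatorname{osc}_T(\ell)\le h$, and (5.1) gives $\|\ell\|^*_\mu\lesssim h$ at its labels. Proposition 5.1 yields

$$\operatorname{var}_T(\ell)\lessapprox h\sqrt n.\tag{7.2}$$

There is a second bound. By the last assertion of Lemma 7.1, the breakpoints of indices of one type are all zero, all infinite, or within a factor $d^2$ of each other. The positive finite breakpoints thus lie in the interiors of at most $\tau(\Delta)$ intervals, each with endpoint ratio $2d^2$. Cut at these endpoints. Apply Lemma 5.1 inside the intervals, and Proposition 5.1, with no breakpoints, between them. This gives

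$$\operatorname{var}_T(\ell)\lessapprox h\,\tau(\Delta).\tag{7.3}$$

These estimates can be added even though the straight sets may interleave. By analyticity, the compact time interval splits into finitely many intervals on which $\ell^Tu$ is monotone. On each, the variation is the length of the image. That length is at most the measure of the part of the image in $Y$, plus the diameters of the images of the straight sets. For one straight set, the sum of these diameters over the intervals is at most $\sup_T\operatorname{var}_T(\ell)$.

The factor $h$ cancels against the number of sections. Therefore

$$\int|\ell^T\dot u|\,dt\lessapprox1+\max_Q\sum_\Delta\min\{\sqrt n,\tau(\Delta)\},$$

where the sum runs over the cover chosen for $Q$.

If $d$ is even, use the cover from Lemma 6.1. It has $\lessapprox n^{(d-2)/2}$ simplices, so the right side is $\lessapprox n^{(d-1)/2}$. If $d$ is odd, use the cover from Proposition 6.1 with $\eta/2$ in place of $\eta$. The resulting bound is at most $C_{d,\eta}n^{(d-1)/2+\eta}$. The reduction in Section 2 completes the proof. □

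## 8. Remarks

By [1, Theorem 7.1], the primal parts of the primal–dual affine scaling trajectories are the $w$-central paths. Theorem 2.2 therefore shows that, under Assumption 2.1 and for fixed $d$, their worst-case ratio of length to diameter has order $n^{d-1}$.

An integer weight has the same effect as repeating a constraint. The proof in Section 7 thus bounds the ratio by $C_{d,\eta}(\sum_jw_j)^{(d-1)/2+\eta}$ for positive integer weights. Such weights must add up to at least $n^{2-o(1)}$ before the order in Theorem 2.2 can be reached.

Our results concern continuous trajectories and real data, and they give no iteration bounds for the discrete algorithms. The examples in Section 4 use the freedom to choose the starting point, and for even $d$ they use redundant constraints. We do not know whether redundancy is needed. We also do not know whether the factors $n^\eta$ and $(\ln n)^{C_d}$ in Theorem 2.1 can be removed.
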